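# Short Termination Proofs for Two Complementary Pivot Methods

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION

The *linear complementarity problem*, whose data are a real $p$-vector $q$ and a real $p\times p$ matrix $M$, asks for vectors $w$ and $z$ with¹

$$w=q+Mz,\qquad w\ge 0,\quad z\ge 0, \tag{1}$$

$$zw=0. \tag{2}$$

R. W. Cottle and G. B. Dantzig [1] put linear programs, convex quadratic programs, and bimatrix games into this form, and they analyzed two pivot methods for solving it. Three classes of matrices enter their analysis.

(i) $M$ is *copositive plus* if $hMh\ge0$ for every $h\ge0$, with equality only when $(M+M^T)h=0$.

(ii) $M$ is *strictly semimonotone* if no principal submatrix $M_{II}$ admits a vector $v$ with $M_{II}v\le0$ and $0\ne v\ge0$.

(iii) $M$ is a *P-matrix* if all its principal minors are positive.

Their central result occupies Theorems 1, 5, 6, 7, and 12 of [1]. We collect it in one statement.

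**MAIN THEOREM.** *Let $q$ be arbitrary, and let degeneracy be resolved by the lexicographic rule.*

(a) *For every $M$, Lemke's procedure stops after finitely many steps, either at a solution of* (1), (2) *or in a ray.*

(b) *If $M$ is copositive plus and the procedure stops in a ray, then* (1) *has no solution.*

(c) *If $M$ is strictly semimonotone, and in particular if it is a P-matrix, the procedure stops at a solution of* (1), (2).

(d) *If $M$ is a P-matrix, the principal pivoting method reaches a solution of* (1), (2) *in finitely many steps, using at most $p$ major cycles.*

We give a self-contained proof. The simplification lies in (b) and (d), each of which is obtained by comparing two points. For (b), a point of the ray is compared with an arbitrary $x\ge0$, and one inequality replaces the usual chain of orthogonality relations. For (d), two points of the path are compared with each other, and the theory of principal pivot transforms is no longer needed. We have not met these two proofs in the literature; their antecedents are named where they occur. The arguments for (a) and (c) are the classical ones in compact form, and no novelty is claimed for them. We do not treat the special starting rules that [1] gives for positive matrices and for games, or the semidefinite variant of principal pivoting that it cites.

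¹ As in [1], transposes of vectors are omitted, so that $zw$ is a scalar product. The vector of ones is $e$. The variables $z_i$ and $w_i$ form the $i$th *pair*, and each is the other's *complement*.

### *Lines of solutions*

Both methods move among solutions of

$$w=q+te+Mz, \tag{3}$$

a system of $p$ equations in the $2p+1$ variables $t,z_i,w_i$. Call $q$ *nondegenerate* if it is not a linear combination of fewer than $p$ columns of this system. Every solution then has at least $p$ nonzero variables. A solution with exactly $p$ is called *basic*. The corresponding $p$ columns must be independent, so there are only finitely many basic solutions.

**LEMMA 1.** *Let $q$ be nondegenerate. Select $p+1$ variables and hold the others at zero. If* (3) *is then solvable, its solutions form a line. No two selected variables vanish at the same point of this line, and none vanishes at more than one point.*

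*Proof.* The selected columns span a space containing $q$. They therefore have rank $p$, and the solutions form a line. Two simultaneous zeros would leave fewer than $p$ nonzero variables. A variable vanishing at two points would vanish identically. But some selected variable is nonconstant and so has a zero, and two would vanish there. ∎

Each method travels along such a line until a selected variable *blocks* the motion by reaching zero. Which variables may block depends on the method. The part of the line traversed is an *edge*.

In a *complementary step*, the blocking variable is dropped from the selection and its complement is selected instead. The motion then resumes along the new line, in the direction in which that complement increases. By Lemma 1 this direction is well defined, and the other $p$ selected variables are nonzero at the start, so the new edge has positive length. In the language of the simplex method, those $p$ variables are basic and the complement is entering.

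### *Degeneracy*

The lexicographic rule [3] amounts to replacing $q$ by

$$q(\varepsilon)=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$$

for small $\varepsilon>0$. If $c\neq0$, then $cq(\varepsilon)$ is a nonconstant polynomial. Hence $q(\varepsilon)$ avoids any finite collection of proper subspaces, and so is nondegenerate, for all small $\varepsilon>0$.

The coordinates of basic solutions are polynomials in $\varepsilon$, and the directions of the lines do not depend on $\varepsilon$. Every sign test and ratio test therefore has the same outcome for all small $\varepsilon>0$. If the final basis solves (1), (2) for these $q(\varepsilon)$, it does so for $q$ on letting $\varepsilon\to0$. If (1) has no solution for $q(\varepsilon)$, it has none for $q$, because $q\le q(\varepsilon)$.

It thus suffices to prove the Main Theorem for nondegenerate $q$. *We assume nondegeneracy from here on.*

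## 2. TERMINATION OF LEMKE'S PROCEDURE

The procedure is due to C. E. Lemke [11], and the argument for its finiteness to Lemke and J. T. Howson, Jr. [12]. We index the path by its edges, as in the piecewise linear approach of B. C. Eaves and H. Scarf [7].

Select $t,w_1,\dots,w_p$, start with $t$ so large that all of these are positive, and decrease $t$. Any selected variable blocks when it falls to zero. If $t$ blocks, stop: (1) and (2) hold. If another variable blocks, make a complementary step and continue. If nothing blocks, stop *in a ray*.

The selection always consists of $t$ and one member of each pair. For $I\subseteq\{1,\dots,p\}$, let $S_I$ be the set of nonnegative solutions of (3) with

$$w_i=0\quad(i\in I),\qquad z_i=0\quad(i\notin I).$$

By Lemma 1, a nonempty $S_I$ is a segment or a half-line, whose ends are exactly those of its points at which a selected variable vanishes. Each edge of the procedure is one of these sets. The first is the half-line $S_\emptyset$.

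**THEOREM 1.** *No set $I$ occurs twice. Hence the procedure stops, and if it stops in a ray $S_I$, then $I\neq\emptyset$.*

*Proof.* Call distinct sets $I$ and $J$ *neighbors* if $S_I$ meets $S_J$. At a common point, $z_k=w_k=0$ for every $k$ at which $I$ and $J$ differ. By Lemma 1 there is only one such $k$ and only one common point. That point is an end of $S_I$, and it determines $k$ and hence $J$. Thus every set has at most two neighbors, and $\emptyset$ has at most one.

The procedure leaves each later edge by the end at which it did not enter, so it never returns at once to the preceding set. The first set to recur would therefore have three neighbors, or two if it were $\emptyset$. This is impossible. Finally, the motion along $S_\emptyset$ is toward its end, so it is blocked. ∎

This proves (a).

### *The terminal ray*

Suppose the procedure stops in a ray $S_I$, and write its points as

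$$t=t^*+\lambda\tau,\qquad z=z^*+\lambda h,\qquad \lambda\ge0.$$

Nonnegativity gives $\tau\ge0$ and $h\ge0$. The newly selected variable vanishes at $\lambda=0$, so $t^*>0$ by Lemma 1. The definition of $S_I$ gives

$$(Mh)_i=-\tau\quad(i\in I),\qquad h_i=0\quad(i\notin I). \tag{4}$$

Moreover $h\ne0$. Otherwise (4) and $I\neq\emptyset$ would give $\tau=0$, and no variable would change along the ray.

**THEOREM 2.** *If $M$ is copositive plus and the procedure stops in a ray, then $h(q+Mx)<0$ for every $x\ge0$. In particular,* (1) *has no solution.*

*Proof.* Fix $x\ge0$, and put $y=q+Mx$ and $u=z-x$. Along the ray we have $w=y+te+Mu$ and $uw=-xw\le0$, that is,

$$uy+t\,(eu)+uMu\le0. \tag{5}$$

Here $u=a+\lambda h$ with $a=z^*-x$. Since $hMh>0$ or $(M+M^T)h=0$, the quantity

$$uMu=aMa+\lambda\, a(M+M^T)h+\lambda^2\,hMh$$

is bounded below. As $\lambda\to\infty$ we have $t\,(eu)\to+\infty$, because $t\ge t^*>0$ and $eh>0$. So (5) forces $uy\to-\infty$, which means $hy<0$. As $h\ge0$, the vector $y$ cannot be nonnegative. ∎

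This proves (b).

*Remarks.* (1) The conclusion is equivalent to $hq<0$, $hM\le0$, which is the certificate of infeasibility found in [1]. That proof splits $zw=0$ into four orthogonality relations and then establishes, in turn, $\tau=0$, $hM\le0$, $hMz^*=0$, and $hq<0$. The later treatments known to us, such as [2, 14], also work from those relations. None of these intermediate steps is needed above.

(2) The inequality $(z-x)w\le0$ is the variational form of complementarity, for which see Eaves [6]. Rewriting it in terms of the test point $x$ is the device of G. J. Minty [13], and is standard when $M$ is positive semidefinite. The observation made here is that $uMu$ need only be bounded below on half-lines of nonnegative direction. A related boundedness condition, on $zMz+zq$ over $z\ge0$, appears in Eaves [5], who also treats a wider class of matrices.

For P-matrices we need one fact, due to M. Fiedler and V. Pták [9]; see also D. Gale and H. Nikaidô [10]. We include the standard proof.

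**LEMMA 2.** *If $M$ is a P-matrix and $u\neq0$, then $u_i(Mu)_i>0$ for some $i$.*

*Proof.* Suppose not. Let $J=\{i:u_i\neq0\}$, and let $D$ be the diagonal matrix with entries $d_i=-(Mu)_i/u_i\ge0$, $i\in J$. Then $(M_{JJ}+D)u_J=0$. But, counting the empty minor as $1$,

$$\det(M_{JJ}+D)=\sum_{K\subseteq J}\det M_{KK}\prod_{i\in J\setminus K}d_i\ \ge\ \det M_{JJ}>0. \qquad ∎$$

**THEOREM 3.** *If $M$ is strictly semimonotone, and in particular if it is a P-matrix, the procedure stops at a solution of* (1), (2).

*Proof.* A terminal ray would give $M_{II}h_I\le0$ with $0\ne h_I\ge0$, by (4). Strict semimonotonicity excludes this. Every P-matrix is strictly semimonotone, by Lemma 2 applied to its principal submatrices. ∎

This proves (c). It covers positive and strictly copositive matrices as well, since $M_{II}v\le0$ and $v\ge0$ imply $vM_{II}v\le0$.

## 3. TERMINATION OF PRINCIPAL PIVOTING

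The second method is that of Dantzig and Cottle [4]. It keeps $t=0$ and allows some variables to be negative. Throughout this section, $M$ is a P-matrix.

A *major cycle* begins at a basic solution in which $z\ge0$ and exactly one member of each pair is nonzero. The first begins at $(w;z)=(q;0)$. If $w\ge0$, the problem is solved. Otherwise choose $r$ with $w_r<0$, select $z_r$ together with the $p$ nonzero variables, and increase $z_r$.

A variable blocks if it is positive and falls to zero, and $w_r$ blocks if it rises to zero. When $w_r$ blocks, the major cycle ends. When a member of another pair blocks, a complementary step is made. The next theorem shows that $z_r$ never blocks.

### *Comparison of two points*

**THEOREM 4.** *Both $z_r$ and $w_r$ increase strictly throughout a major cycle.*

*Proof.* Take two distinct points on the same edge or on consecutive edges, and let $\Delta z,\Delta w$ be their differences. Then $\Delta w=M\Delta z$, and so $\Delta z\ne0$.

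For $i\ne r$ we have $\Delta z_i\,\Delta w_i\le0$. Indeed, one member of pair $i$ is zero at both points, unless this is the pair exchanged between the two edges. In that case one member goes from a nonnegative value to zero, while the other goes from zero to a nonnegative value. Lemma 2 now gives

$$\Delta z_r\,\Delta w_r>0. \tag{6}$$

Thus $z_r$ is strictly monotone on each edge. It cannot reverse direction at a junction, for it would then take equal values at two points, one on each side, contrary to (6). (These points are distinct, since the blocking variable is positive at the first and zero at the second.) As $z_r$ increases on the first edge, it increases on all of them. By (6), so does $w_r$. ∎

**THEOREM 5.** *The method reaches a solution of* (1), (2) *after at most $p$ major cycles, each with finitely many steps.*

*Proof.* Every edge is bounded, since $w_r$ increases linearly along it and blocks on reaching zero. The edges of a major cycle end at basic solutions, and these are distinct because $z_r$ increases. There are finitely many basic solutions, so the cycle ends, with $w_r=0$.

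At that point exactly one member of each pair is nonzero, by Lemma 1. The blocking rule has kept every nonnegative variable nonnegative, and $w_r$ has ceased to be negative. So each major cycle reduces the number of negative variables, which was at most $p$ at the outset. ∎

This proves (d) and completes the proof of the Main Theorem.

*Remarks.* (1) The method is also stated in [1] in a second form, in which the blocking variable is exchanged with its complement by a principal pivot and $z_r$ is then increased further. By Theorem 4, $z_r$ parametrizes every line used, so the other $p$ selected columns are independent. Each principal pivot is therefore possible, and the two forms trace the same path.

(2) The proof in [1] relies on A. W. Tucker's theorem [16] that principal pivot transforms of P-matrices are P-matrices. It then computes signs in the transformed tableau and argues separately that no basis recurs. Inequality (6) replaces all three steps, and it rests only on Lemma 2, which was already needed for (c).

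(3) Applying Lemma 2 to the difference of two solutions is the classical way to prove uniqueness for P-matrices [2]. J. Rohn [15] drew on [9] for a short finiteness proof of a different pivot rule, that of K. G. Murty. The analogue of Theorem 4 for Lemke's procedure, that $t$ decreases strictly when $M$ is a P-matrix, is well known; see [8].
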